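# Statistical Guarantees for High-Dimensional SGD Beyond Contraction: A Sharp Transition to Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time series theory of constant learning-rate stochastic gradient descent (SGD) rests on geometric-moment contraction: two runs that see the same data merge exponentially fast. We determine where this property ends and prove that statistical inference remains valid past that point. The setting is convex robust regression with a correlated Gaussian design in dimension $d$, at learning rate $\alpha=\gamma/\operatorname{tr}\Sigma$ for any fixed $\gamma>0$. There is an explicit critical value $\gamma_c$, independent of $\Sigma$. Below it, contraction holds. Above it, any two distinct initializations separate to a deterministic distance, and the recursion has no stationary solution that is a function of the past data. In both phases, the average of $n\gg d\log^2 d$ iterates has max-norm error of order $\sqrt{\log d/n}$ and admits a Gaussian approximation over all rectangles. Above $\gamma_c$, an explicit fraction of its variance comes from chaos and can be removed by rerunning SGD on the same data.

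## 1 Introduction

Large constant learning rates are common in high-dimensional learning. To minimize $G(\beta)=\mathbb E g(\beta,\xi)$ from i.i.d. samples $\xi_1,\xi_2,\ldots$, one runs SGD and averages its iterates after a burn-in $n_0$ (ASGD):
$$
\beta_k=\beta_{k-1}-\alpha\nabla g(\beta_{k-1},\xi_k),\qquad \bar\beta_n=\frac1n\sum_{k=n_0}^{n_0+n-1}\beta_k. \tag{1}
$$
Li, Lou, Schmidt-Hieber and Wu (2025) analyze (1) as a high-dimensional nonlinear time series. They first prove *geometric-moment contraction* (GMC): the distance between two runs with common samples decays geometrically in $L^q$. GMC yields a *causal* stationary solution
$$
\beta_k^\circ=h(\xi_k,\xi_{k-1},\ldots), \tag{2}
$$
from which they derive max-norm bounds, tail bounds and a Gaussian approximation. In their regression example, the admissible learning rate is at most of order $1/(d^2\log d)$. Their Gaussian approximation, which is for partial sums in Euclidean norm, needs more than $d^4$ iterations.

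This leaves two questions. Up to which learning rate does SGD forget its initialization? If it stops forgetting while the iterates remain stable, are the statistical guarantees lost too?

We answer both for regression M-estimation, where $\xi=(x,y)$ and
$$
y=x^\top\beta^*+\epsilon,\qquad g(\beta,\xi)=\ell(y-x^\top\beta),\qquad x\sim N(0,\Sigma),\qquad \alpha=\frac{\gamma}{\operatorname{tr}\Sigma}. \tag{3}
$$
At this scale the iterates stay at Euclidean distance of order one from $\beta^*$, so the recursion cannot be linearized there.

### 1.1 Our Contributions

**(1) Stationarity at every learning rate.** For every $\gamma>0$, the prediction error concentrates at rate $d^{-1/2}$ around an explicit constant, with bounds that are uniform in time *(Section 2)*.

**(2) The exact range of contraction.** GMC holds for $\gamma<\gamma_c$ and fails for $\gamma>\gamma_c$. In the second case no representation (2) exists, although every sample loss is convex and smooth. Both statements hold in each sufficiently large fixed dimension, over an infinite horizon *(Section 3)*.

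**(3) Inference without contraction.** For every $\gamma>0$, we couple ASGD to a Gaussian vector in max-norm. This gives simultaneous confidence intervals for all coordinates when $n\gg d\log^2d$, with no upper limit on $n$. We also identify the part of the variance that is due to chaos *(Section 4)*.

### 1.2 Related Works

*Constant learning rates.* GMC and functional dependence come from Wu and Shao (2004) and Wu (2005). Contraction-based theory for SGD includes Dieuleveut et al. (2020), Li et al. (2025, 2026) and Keslin and Wu (2026). These works give sufficient conditions on $\alpha$. Yu et al. (2021) obtain a fixed-dimensional central limit theorem from ergodicity. Agrawalla et al. (2025) prove normality of linear functionals of least-squares SGD after $d^{1+\delta}$ steps. Our model is more specific than that of Li et al. (2025), but it is not covered by their assumptions, because robust losses are not globally strongly convex.

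*High-dimensional limits.* Ben Arous et al. (2022), Collins-Woodfin et al. (2023) and Gheissari and Jagannath (2025) describe summary statistics of one run at $\alpha\asymp1/d$, over at most $O(d\log d)$ steps. Our equation (4) is the equilibrium of such dynamics. It appears in adaptive filtering under a Gaussian ansatz (Al-Naffouri and Sayed, 2001). An extra Gaussian noise in the residual also arises for batch M-estimators (El Karoui et al., 2013; Donoho and Montanari, 2016).

*Chaos.* Summers and Dinneen (2021) observed that a one-bit change in initialization can produce the full run-to-run variability of network training. Kong and Tao (2020) study chaos in deterministic gradient descent, and Chemnitz and Engel (2025) study Lyapunov exponents of SGD at interpolating minima. Correlation maps like our (6) govern the order–chaos transition in random networks (Poole et al., 2016). Their interpretation through branching processes appears in Liang and Tran-Bach (2022). Our proofs borrow two ideas: Lyapunov functions near the diagonal of a two-point motion (Baxendale and Stroock, 1988), and reflection coupling with a concave distance (Lindvall and Rogers, 1986; Eberle and Majka, 2019). We know of no earlier sharp GMC threshold for nonlinear high-dimensional SGD, or of high-dimensional inference beyond such a threshold.

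### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the max-norm, $|v|_\Sigma^2=v^\top\Sigma v$, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The variable $Z$ is standard normal and independent of $\epsilon$.

Fix $q\ge2$ and $R_0>0$. Initial values are deterministic and lie within distance $R_0$ of $\beta^*$ unless stated otherwise. All results hold for $d\ge d_0$. The positive constants $c,C,d_0$ depend only on $q,R_0,\gamma$ and the objects $\kappa,f,\psi$ below. They never depend on $d$, $k$ or $n$.

## 2 Stationarity at Every Learning Rate

The following assumptions are in force throughout.

**Assumption 1 (Design and errors).** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The error $\epsilon$ is independent of $x$ and has a bounded, continuous, strictly positive density $f$.

**Assumption 2 (Loss).** The score $\psi=\ell'$ is odd, bounded, Lipschitz, not identically zero, and concave on $[0,\infty)$.

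The Huber, pseudo-Huber and log-cosh losses all qualify. The errors need not be symmetric or have any moments. Define
$$
A(r)=\mathbb E\psi'(\epsilon+rZ),\qquad B(r)=\mathbb E\psi(\epsilon+rZ)^2,\qquad D(r)=\mathbb E\psi'(\epsilon+rZ)^2 .
$$

**Proposition 1.** For every $\gamma>0$, the equation
$$
2r^2A(r)=\gamma B(r) \tag{4}
$$
has a unique positive solution $r_\gamma$. It increases from $0$ to $\infty$ with $\gamma$.

**Theorem 1 (Stationarity and moment convergence).** For every $\gamma>0$, SGD has a unique stationary law $\pi_\alpha$. This law has a density, and $\beta_k$ converges to it in total variation from every initial point. For all $k\ge0$,
$$
\big\||\beta_k-\beta^*|_\Sigma-r_\gamma\big\|_q\le C\big(e^{-c\alpha k}+d^{-1/2}\big),\qquad
\big\||\beta_k-\beta^*|_\infty\big\|_q\le C\Big(e^{-c\alpha k}+\sqrt{\tfrac{\log d}{d}}\Big).
$$

Theorem 1 shows no transition in $\gamma$. The transition appears when two runs are compared.

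## 3 The Critical Learning Rate for Contraction

**Proposition 2.** The equation $r^2D(r)=B(r)$ has a unique positive solution $r_c$. Put
$$
\gamma_c=\frac{2A(r_c)}{D(r_c)},\qquad \chi_\gamma=\frac{\gamma D(r_\gamma)}{2A(r_\gamma)}. \tag{5}
$$
Then $\chi_\gamma-1$ has the sign of $\gamma-\gamma_c$. For jointly standard normal $Z,Z'$ with correlation $\rho$, independent of $\epsilon$, let
$$
\Gamma(\rho)=\mathbb E\big[\psi(\epsilon+r_\gamma Z)\,\psi(\epsilon+r_\gamma Z')\big]\big/B(r_\gamma). \tag{6}
$$
This is a probability generating function with mean $\chi_\gamma$. If $\gamma>\gamma_c$, it has a unique fixed point $\rho_\gamma\in(0,1)$.

Thus $\rho_\gamma$ is the extinction probability of a branching process that becomes supercritical at $\gamma_c$.

**Theorem 2 (Sharp threshold for GMC).** Let $\beta_k$ and $\beta_k'$ be two runs with the same samples.

(i) If $\gamma<\gamma_c$, then for all $k\ge0$,
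$$
\big\||\beta_k-\beta_k'|\big\|_q\le Ce^{-c\alpha k}|\beta_0-\beta_0'| .
$$
For arbitrary initial points in $\mathbb R^d$, the same holds with a finite prefactor depending on them and on $d$. A causal stationary solution (2) exists.

(ii) If $\gamma>\gamma_c$ and $\beta_0\ne\beta_0'$, then for all $k\ge Cd\log\big(d/\min\{1,|\beta_0-\beta_0'|\}\big)$,
$$
\big\||\beta_k-\beta_k'|_\Sigma^2-2(1-\rho_\gamma)r_\gamma^2\big\|_q\le Cd^{-1/2}.
$$
There is no measurable $h$ for which (2) solves the SGD recursion.

Above $\gamma_c$, GMC therefore fails in every norm and for every moment order.

With $L=\psi'(0)$ we have $D\le LA$, so $\gamma_c\ge2/L$. Equality holds exactly for Huber scores. For every other loss in our class, contraction persists strictly beyond the value $2/L$ at which individual updates begin to expand distances.

## 4 Max-Norm Convergence and Gaussian Approximation of ASGD

Let $\sigma_\gamma^2=B(r_\gamma)/A(r_\gamma)^2$. This is Huber's variance formula with $\epsilon+r_\gamma Z$ in place of $\epsilon$.

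**Theorem 3 (Gaussian approximation at every learning rate).** Let $\gamma>0$, $n_0\ge Cd\log d$ and $n\ge d$. On an extension of the probability space there is $\mathcal Z\sim N(0,\sigma_\gamma^2\Sigma^{-1})$ such that
$$
\big\||\sqrt n(\bar\beta_n-\beta^*)-\mathcal Z|_\infty\big\|_q\le C\Big(\sqrt{\tfrac{d\log d}{n}}+d^{-1/5}\Big). \tag{7}
$$
In particular, $\||\bar\beta_n-\beta^*|_\infty\|_q\le C\sqrt{\log d/n}$.

Let $\hat A$, $\hat B$ and $\hat\Sigma$ be the averages of $\psi'(e_k)$, $\psi(e_k)^2$ and $x_kx_k^\top$ over $n_0<k\le n_0+n$, where $e_k=y_k-x_k^\top\beta_{k-1}$.

**Corollary 1 (Simultaneous inference).** If also $d\to\infty$ and $n/(d\log^2d)\to\infty$, then
$$
\sup_{\text{rectangles }\mathcal R}\big|\mathbb P(\sqrt n(\bar\beta_n-\beta^*)\in\mathcal R)-\mathbb P(\mathcal Z\in\mathcal R)\big|\to0 .
$$
For fixed $p\in(0,1)$, the intervals
$$
\bar\beta_{n,j}\pm\Phi^{-1}\big(1-\tfrac p{2d}\big)\sqrt{\hat B(\hat\Sigma^{-1})_{jj}/(n\hat A^2)},\qquad j=1,\ldots,d,
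$$
cover all coordinates of $\beta^*$ with probability at least $1-p-o(1)$.

Chaos does affect the average, as the next result shows.

**Theorem 4 (Chaos as a variance component).** Let $\gamma>\gamma_c$. Consider $S$ runs on the same samples, with initial points at mutual distance at least $\varsigma\in(0,1]$. Fix $\theta\in\mathbb R^S$, and let the constants also depend on $S$ and $\theta$. If $n_0\ge Cd\log(d/\varsigma)$ and $n\ge d$, then (7) holds for $\sqrt n\sum_s\theta_s(\bar\beta_n^{(s)}-\beta^*)$, with
$$
\mathcal Z\sim N(0,v_\theta\,\sigma_\gamma^2\Sigma^{-1}),\qquad v_\theta=\rho_\gamma\Big(\sum_s\theta_s\Big)^2+(1-\rho_\gamma)\sum_s\theta_s^2 .
$$

Two averages computed from the same data, in the same order, thus differ on the scale of their statistical error. Averaging $S$ runs multiplies the variance by $\rho_\gamma+(1-\rho_\gamma)/S$. At large learning rates, almost all of the variance can be removed in this way.

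**Proposition 3.** If $\mathbb E\epsilon^2<\infty$, then as $\gamma\to\infty$ we have $\sigma_\gamma^2\asymp\gamma^2$, while $\rho_\gamma\sigma_\gamma^2\to\frac{\pi}{\pi-2}\mathbb E\epsilon^2$.

## 5 Proof Sketches

### 5.1 A Metric That Detects the Threshold

Consider an infinitesimal perturbation $\Delta$ that is $\Sigma$-orthogonal to the current error. One step changes $|\Delta|^2$ on average by about $2\alpha A(r_\gamma)(\chi_\gamma-1)|\Delta|_\Sigma^2$. In the direction of the error itself, the change can have the opposite sign. We correct $|\Delta|^2$ by a multiple of its squared projections on the error within spectral bands of $\Sigma$. The corrected metric contracts in every direction below $\gamma_c$ and expands in every direction above it (Lemma 5).

### 5.2 Reflection in Place of Contraction

The nonlinear remainder of ASGD is an average of terms of size $1/d$ per coordinate. To make it smaller than $n^{-1/2}$ for all $n$, we need cancellation over time. In the eigenbasis of $\Sigma$, the $i$-th coordinate of each term is odd under a sign change of the $i$-th error coordinate. We show that the chain forgets this sign in $O(d\log d)$ steps, for every $\gamma$ (Lemma 6).

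## 6 Conclusions and Discussion

In this model, the contraction approach to SGD applies below $\gamma_c$ and cannot apply above it. Max-norm estimation and simultaneous inference are valid on both sides. The proofs use the Gaussian design through Stein's identity and reflection symmetry, and they require a bounded condition number. We do not treat other designs or classification losses, and we do not decide whether GMC holds at $\gamma=\gamma_c$.

## 7 Technical Appendices

### 7.1 The Scalar Equations

By Assumption 2, $\psi$ is nondecreasing and vanishes only at $0$. Its derivative exists off a countable set. It is even, integrable, nonincreasing in $|t|$, and has total variation $2L$.

The functions $A,B,D$ are positive, bounded and continuous on $[0,\infty)$, and smooth on $(0,\infty)$. With $\psi_\infty=\sup\psi$, dominated convergence gives, as $r\to\infty$,
$$
rA\to\psi_\infty\sqrt{2/\pi},\qquad B\to\psi_\infty^2,\qquad rD\to(2\pi)^{-1/2}\textstyle\int\psi'^2 . \tag{8}
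$$
Evaluate $\psi,\psi'$ at $\epsilon+rZ$ and put $A_2=\mathbb EZ^2\psi'$, $D_2=\mathbb EZ^2\psi'^2$ and $J=\mathbb EZ\psi\psi'$. Then $rA'=A_2-A$, $rD'=D_2-D$, $B'=2J$ and $\mathbb EZ\psi=rA$. Since $(\epsilon+rZ,Z)$ has a density and $\psi\neq0$ almost surely,
$$
B-2rJ+r^2D_2=\mathbb E(\psi-rZ\psi')^2>0. \tag{9}
$$

**Proof of Proposition 1.** Let $\Lambda(r)=2r^2A/B$. As $\psi^2$ increases and $\psi'$ decreases in $|t|$, Chebyshev's association inequality gives $\mathbb E\psi^2\psi'\le AB$. By Cauchy–Schwarz, $J^2\le A_2AB$ and $r^2A^2<B$. The latter is strict because $\psi$ is bounded and nonzero. Hence $(rJ/B)^2<A_2/A$, and
$$
r\Lambda'/\Lambda=1+A_2/A-2rJ/B>\big(1-\sqrt{A_2/A}\big)^2\ge0 .
$$
Finally $\Lambda(0)=0$, and $\Lambda(\infty)=\infty$ by (8). ∎

Define $\vartheta(r)$ by
$$
\gamma B(r)/(2A(r))-r_\gamma^2=\vartheta(r)\,(r^2-r_\gamma^2). \tag{10}
$$
The first term equals $\gamma r^2/\Lambda(r)$ for $r>0$. By the preceding proof, $\vartheta$ extends continuously to $[0,\infty)$ and is everywhere less than $1$. At $r=r_\gamma$,
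$$
2(1-\vartheta)=1+A_2/A-2rJ/B. \tag{11}
$$

**Proof of Proposition 2.** The function $\chi(r)=r^2D/B$ vanishes at $0$ and tends to infinity by (8). Wherever $\chi=1$,
$$
r\chi'=1+D_2/D-2rJ/B=(B+r^2D_2-2rJ)/B>0 .
$$
So $\chi$ crosses $1$ exactly once. By (4), $\chi_\gamma=\chi(r_\gamma)$ and $\gamma_c=\Lambda(r_c)$, which proves the sign claim.

Expand $z\mapsto\psi(\epsilon+r_\gamma z)$ in Hermite polynomials, conditionally on $\epsilon$. This gives $\Gamma(\rho)=\sum_jp_j\rho^j$ with $p_j\ge0$, $\sum p_j=1$ and $\sum jp_j=\chi(r_\gamma)$. Here $p_0=\mathbb E\Psi(\epsilon)^2/B>0$, where $\Psi(t)=\mathbb E\psi(t+r_\gamma Z)$ is strictly increasing. If $\chi_\gamma>1$, strict convexity on $[0,1]$ gives the unique fixed point $\rho_\gamma\in(0,1)$, and $\Gamma'(\rho_\gamma)<1$. ∎

For $\rho\in[-1,0]$ we have $\Gamma(\rho)-\rho\ge p_0$. Hence, when $\gamma>\gamma_c$,
$$
\frac{\Gamma(\rho)-\rho_\gamma}{\rho-\rho_\gamma}\ \text{ extends continuously to }[-1,1)\text{ and is less than }1\text{ there.} \tag{12}
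$$

**Proof of Proposition 3.** By (4) and (8), $r_\gamma\asymp\gamma$ and $\sigma_\gamma^2\asymp r_\gamma^2$. The function $\Psi$ is odd, and $r_\gamma\Psi'$ is bounded by, and converges pointwise to, $\psi_\infty\sqrt{2/\pi}$. Therefore
$$
p_0\sigma_\gamma^2=\mathbb E\Psi(\epsilon)^2/A^2\to\mathbb E\epsilon^2,\qquad p_1=\mathbb E(r_\gamma\Psi'(\epsilon))^2/B\to2/\pi .
$$
In particular $p_0\to0$. On $[0,1]$ we have $0\le\Gamma(\rho)-p_0-p_1\rho\le\rho^2$. So eventually $\rho_\gamma\le4p_0$, and $(1-p_1)\rho_\gamma=p_0+O(p_0^2)$. ∎

### 7.2 Some Useful Lemmas

From now on we work in an eigenbasis, so $\Sigma=\operatorname{diag}(\lambda)$. The original max-norm becomes a maximum over $d$ fixed unit vectors. Put $\delta_k=\beta^*-\beta_k$ and $r_k=|\delta_k|_\Sigma$. One step from $\delta$ is
$$
\delta^+=\delta-\alpha\psi(e)x,\qquad e=\epsilon+x^\top\delta,\qquad \mathbb E[\psi(e)x]=A(|\delta|_\Sigma)\Sigma\delta, \tag{13}
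$$
where the last equality is Stein's identity. Note that $\alpha\asymp1/d$.

We write $\mathbb E_k$ for expectation given the past up to time $k$. The notation $Y=O_q(t)$ means $\|Y\|_q\le Ct$ for each fixed $q$. Every proof uses only finitely many moment orders. We use Lemma 2 of Li et al. (2025) with $s=2$: for random vectors with $\mathbb E[Y\mid X]=0$,
$$
\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2. \tag{14}
$$

Let $\langle\delta\rangle=(1+|\delta|^2)^{1/2}$ and $H(\delta)=\exp\{\sqrt d(\langle\delta\rangle-R_1-1)\}$, where $R_1\ge R_0+1$ is a large constant.

**Lemma 1 (Confinement).** For every $\delta$,
$$
\mathbb EH(\delta^+)\le(1-c\alpha\sqrt d)H(\delta)+C\alpha\sqrt d\,e^{-\sqrt d}.
$$

*Proof.* By concavity,
$$
\langle\delta^+\rangle-\langle\delta\rangle\le Y:=\frac{-2\alpha\psi(e)x^\top\delta+\alpha^2\psi(e)^2|x|^2}{2\langle\delta\rangle}.
$$
The variable $Y/\alpha$ has bounded sub-exponential norm, so $\mathbb Ee^{\sqrt dY}\le1+\sqrt d\,\mathbb EY+Cd\alpha^2$. If $\langle\delta\rangle\ge R_1$, then $\mathbb EY\le-c\alpha$ by (13) and (8). Otherwise $\mathbb EY\le C\alpha$ and $H(\delta)\le e^{-\sqrt d}$. ∎

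Consequently $\mathbb EH(\delta_k)\le\max\{1,\mathbb EH(\delta_0)\}$. Call an initial law *admissible* if $\mathbb EH(\delta_0)\le d$. Then $|\delta_k|=O_q(1)$ and $\mathbb P(\langle\delta_k\rangle>R_1+2)\le de^{-\sqrt d}$ for all $k$. Our standing initial values satisfy $H(\delta_0)\le1$.

**Lemma 2 (Relaxation).** Let $X_k\in\mathbb R^d$ be adapted and let $\tau$ be a stopping time. Assume $\sum_i|X_{0,i}|\le C$ on $\{\tau>0\}$. On $\{k<\tau\}$, assume
$$
X_{k+1}=X_k-a_k\Big(\Sigma-\vartheta_k\frac{\lambda\lambda^\top}{\operatorname{tr}\Sigma}\Big)X_k+\zeta_{k+1},
$$
with adapted $a_k\in[c\alpha,C\alpha]$ and $\vartheta_k\in[-C,1-c]$. Suppose that, uniformly in $k$ and in deterministic $\varphi\in[-1,1]^d$,
$$
1_{k<\tau}\,\varphi^\top\zeta_{k+1}=O_q(\alpha),\qquad 1_{k<\tau}\,\mathbb E_k\varphi^\top\zeta_{k+1}=O_q(\alpha d^{-1/2}).
$$
Then $1_{k<\tau}|\varphi^\top X_k|\le Ce^{-c\alpha k}+O_q(d^{-1/2})$ for every such $\varphi$.

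*Proof.* Continue the recursion after $\tau$ with $a_k=\alpha$, $\vartheta_k=0$ and $\zeta_{k+1}=0$, and set $X_0=0$ on $\{\tau=0\}$. We may thus assume $\tau=\infty$.

Let $X'_0=X_0$ and $X'_{k+1}=(I-a_k\Sigma)X'_k+\zeta_{k+1}$. With $\bar\kappa=\kappa-1/(2\kappa)$, define the Euclidean seminorm
$$
[X]^2=\sum_{j\ge0}\bar\kappa^{-2j}\big(\varphi^\top(\kappa I-\Sigma)^jX\big)^2 .
$$
It dominates $|\varphi^\top X|$. Since $0\le\kappa-\lambda_i\le\kappa-1/\kappa<\bar\kappa$, the hypotheses give $[X_0]\le C$, $[\zeta_{k+1}]=O_q(\alpha)$ and $[\mathbb E_k\zeta_{k+1}]=O_q(\alpha d^{-1/2})$.

Shifting $j$ shows $[(\kappa I-\Sigma)X]\le\bar\kappa[X]$. Hence
$$
[(I-a_k\Sigma)X]\le(1-a_k\kappa+a_k\bar\kappa)[X]\le(1-c\alpha)[X].
$$
Split $X'_k$ into the responses to $X_0$, to the conditional means of $\zeta$, and to the centered $\zeta$. Their seminorms are at most $Ce^{-c\alpha k}$, $O_q(d^{-1/2})$ and, by (14), $O_q(\sqrt\alpha)$. So the conclusion holds for $X'$ and every $\varphi$, including $\varphi=\lambda/\kappa$.

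Now let $X''=X-X'$. Since $(\lambda^\top v)^2\le\operatorname{tr}\Sigma\cdot v^\top\Sigma v$, the symmetric matrix in the recursion has spectrum in $[c,C]$. Therefore
$$
\sqrt d\,|X''_{k+1}|\le(1-c\alpha)\sqrt d\,|X''_k|+C\alpha|\lambda^\top X'_k| .
$$
Iterate, and use $|\varphi^\top X''_k|\le\sqrt d\,|X''_k|$. ∎

**Lemma 3 (Equilibration).** For an admissible initial law and $\varphi\in[-1,1]^d$,
$$
\Big|\sum_i\varphi_i\big(\delta_{k,i}^2-r_\gamma^2/\operatorname{tr}\Sigma\big)\Big|\le Ce^{-c\alpha k}+O_q(d^{-1/2}).
$$

*Proof.* Let $X_{k,i}=\delta_{k,i}^2-r_\gamma^2/\operatorname{tr}\Sigma$, so that $\lambda^\top X_k=r_k^2-r_\gamma^2$. By (10) and (13), the recursion of Lemma 2 holds with $a_k=2\alpha A(r_k)$, $\vartheta_k=\vartheta(r_k)$ and, omitting time indices,
$$
\zeta_i=-2\alpha\delta_i\big(\psi(e)x_i-A(r)\lambda_i\delta_i\big)+\alpha^2\big(\psi(e)^2x_i^2-B(r)\lambda_i\big).
$$
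For bounded $\delta$ we have $\varphi^\top\zeta=O_q(\alpha)$. Its conditional mean is $\alpha^2\mathbb E[\psi(e)^2\sum_i\varphi_i(x_i^2-\lambda_i)]=O(\alpha^2\sqrt d)$.

Apply Lemma 2 from time $(k-d^2)_+$, stopping when $\langle\delta\rangle>R_1+2$. Stopping by time $k$ has probability at most $2d^3e^{-\sqrt d}$. By Hölder's inequality, this event contributes $O_q(d^{-1/2})$. ∎

Divide $[1/\kappa,\kappa]$ into $M$ equal intervals with midpoints $\bar\lambda_b$. Partition the coordinates into blocks $I_1,\ldots,I_M$ according to the interval containing $\lambda_i$. For fixed $M$ and $\eta>0$, set
$$
R_b=\sum_{i\in I_b}\lambda_i\delta_i^2,\qquad w_b=\sum_{i\in I_b}\frac{\lambda_i}{\operatorname{tr}\Sigma},\qquad \mathcal G=\{\delta:\max_b|R_b-r_\gamma^2w_b|\le\eta\}.
$$
By Lemma 3, there is a constant $T_0$ such that, for admissible initial laws,
$$
\mathbb P(\delta_k\notin\mathcal G)\le Cd^{-q/2}\qquad(k\ge T_0/\alpha). \tag{15}
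$$
Let $N_{j,k}=\#\{j\le i<k:\delta_i\notin\mathcal G\}$.

**Lemma 4 (Time away from equilibrium).** For any fixed $K_1,c_1>0$ and every $\delta_0\in\mathbb R^d$,
$$
\mathbb Ee^{K_1\alpha N_{0,k}}\le C(1+H(\delta_0))e^{c_1\alpha k}.
$$

*Proof.* Choose $T$ with $2e^{K_1(T_0+1)}\le e^{c_1T}$ and let $m=\lceil T/\alpha\rceil$. The variable $Y=e^{K_1\alpha N_{0,m}}$ is bounded by a constant. Lemma 1 gives $\mathbb EH(\delta_m)=o(1)(1+H(\delta_0))$ as $d\to\infty$, uniformly in $\delta_0$.

If $H(\delta_0)\le d$, then (15) with $q=4$ and a union bound give $\mathbb EY\le e^{K_1(T_0+1)}+o(1)$. If $H(\delta_0)>d$, then $Y=o(1)H(\delta_0)$. In both cases,
$$
\mathbb E[Y(1+H(\delta_m))]\le e^{c_1T}(1+H(\delta_0)).
$$
Iterate over $\lceil k/m\rceil$ blocks by the Markov property. ∎

In particular, if $\mathbb EH(\delta_0)\le1$, then for each fixed $c_2>0$,
$$
\mathbb P\big(N_{j,k}>c_2(k-j)\big)\le Ce^{-\alpha(k-j)}. \tag{16}
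$$

### 7.3 Proofs for Section 2

**Proof of Theorem 1.** The chain is Feller, and it is tight by Lemma 1, so an invariant law exists. The pair $(x,e)$ has a positive density and $\psi(e)\ne0$ almost surely. Each transition law is therefore equivalent to Lebesgue measure, and so is any invariant law.

Doob's theorem states that a chain with an invariant probability and mutually equivalent transition laws converges to that probability in total variation from every point (Kulik and Scheutzow, 2015). This proves the first assertions. The bound on $r_k-r_\gamma$ is Lemma 3 with $\varphi=\lambda/\kappa$.

Write $A_\gamma=A(r_\gamma)$, $B_\gamma=B(r_\gamma)$ and $\nu_{k+1}=\psi(e_{k+1})x_{k+1}-A(r_k)\Sigma\delta_k$. Then
$$
\delta_{k+1}=(I-\alpha A_\gamma\Sigma)\delta_k-\alpha(A(r_k)-A_\gamma)\Sigma\delta_k-\alpha\nu_{k+1}. \tag{17}
$$
Unroll this recursion. Since $|A(r)-A_\gamma|\le C|r-r_\gamma|$, the initial value and the middle terms contribute at most $C(e^{-c\alpha k}+d^{-1/2})$ to the $L^q$ norm of $|\delta_k|$.

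For a unit vector $u$, the martingale differences $u^\top\nu_{k+1}$ are conditionally sub-Gaussian with a bounded constant. Their total contribution to $u^\top\delta_k$ is thus sub-Gaussian with variance proxy $C\alpha$. For any $m$ fixed unit vectors we obtain
$$
\big\|\max_{j\le m}|u_j^\top\delta_k|\big\|_q\le C\big(e^{-c\alpha k}+\sqrt{\log(2m)/d}\big). \tag{18}
$$
Take $m=d$. ∎

### 7.4 Proofs for Section 3

Let $\delta_{(b)}$ denote the restriction of $\delta$ to $I_b$. For $\Delta\neq0$, put
$$
m_b=|\delta_{(b)}|^2+M^{-3},\qquad p_b=\delta_{(b)}^\top\Delta_{(b)},\qquad t_b=p_b/m_b,
$$
$$
Q=\sum_bp_b^2/m_b,\qquad V(\delta,\Delta)=|\Delta|^2+KQ .
$$
Since $t_b^2m_b\le|\Delta_{(b)}|^2$, we have $0\le Q\le|\Delta|^2$. So $V\asymp|\Delta|^2$ for any fixed $K>-1$.

We update $\Delta$ by $\Delta^+=\Delta-\alpha\omega x$. The *tangent step* has $\omega=\psi'(e)x^\top\Delta$. The *two-point step* has $\omega=\psi(e+x^\top\Delta)-\psi(e)$, and describes the difference of two runs. Let $U=V(\delta^+,\Delta^+)/V(\delta,\Delta)$.

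**Lemma 5 (Drift of the corrected metric).** Let $\gamma\ne\gamma_c$. There are constants $K>-1$, $M$ and $\eta$ such that, for either step:

(a) Uniformly in $(\delta,\Delta)$, $U-1=O_q(\alpha)$ and $\log U=U-1+O_q(\alpha^2)$.

(b) Let $\delta\in\mathcal G$, and for the two-point step let also $|\Delta|\le\eta$. Then $\mathbb EU\le1-c\alpha$ if $\gamma<\gamma_c$, and $\mathbb EU\ge1+c\alpha$ if $\gamma>\gamma_c$.

*Proof.* Divide $\Delta$, $\Delta^+$ and $\omega$ by the original value of $|\Delta|$. This leaves $U$ unchanged and gives $|\Delta|=1$ and $|\omega|\le L|x^\top\Delta|$. Write $\partial$ for a one-step increment and $\psi=\psi(e)$. Then
$$
\begin{aligned}
\partial|\Delta|^2&=-2\alpha\omega x^\top\Delta+\alpha^2\omega^2|x|^2,\\
\partial m_b&=-2\alpha\psi\,x_{(b)}^\top\delta_{(b)}+\alpha^2\psi^2|x_{(b)}|^2,\\
\partial p_b&=-\alpha\psi\,x_{(b)}^\top\Delta_{(b)}-\alpha\omega\,x_{(b)}^\top\delta_{(b)}+\alpha^2\psi\omega|x_{(b)}|^2,
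\end{aligned}
$$
and we have the exact identity
$$
\partial(p_b^2/m_b)=2t_b\,\partial p_b-t_b^2\,\partial m_b+(\partial p_b-t_b\,\partial m_b)^2/m_b^+ . \tag{19}
$$

*Part (a).* For fixed $M$, both $\partial m_b$ and $\partial p_b$ are $O_q(\alpha\sqrt{m_b})$, and $|t_b|\le m_b^{-1/2}\le C$. Also $m_b/m_b^+\le C(1+\alpha^2|x|^2)$. So the first two terms of (19) are $O_q(\alpha)$ and the last is $O_q(\alpha^2)$. This gives $U-1=O_q(\alpha)$.

Let $x_\perp$ be the projection of $x$ on $\Delta^\perp$. The distance from $\Delta$ to the line $\mathbb Rx$ is $|x_\perp|/|x|$, so $|\Delta^+|\ge|x_\perp|/|x|$. As $|x_\perp|^2$ stochastically dominates $\kappa^{-1}\chi^2_{d-1}$, we get $1/U=O_q(1)$. Now use $0\le U-1-\log U\le(U-1)^2/U$.

*Part (b).* Here $o(1)$ denotes terms that vanish uniformly as $\eta\to0$ and $d\to\infty$, for fixed $M$ and $K$. The constants in $O(1/M)$ do not depend on $M$. On $\mathcal G$ we have $|\delta|_\Sigma=r+o(1)$ with $r=r_\gamma$, and we evaluate all scalar functions at $r$.

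The total variation of $\psi'$ gives $\mathbb E|\psi'(\epsilon+t+s)-\psi'(\epsilon+t)|\le2L\|f\|_\infty|s|$ for all $s,t$. Conditioning on $x$, we obtain $\mathbb E(\omega-\psi'(e)x^\top\Delta)^2\le C\eta$. Also $\alpha|x_{(b)}|^2=\gamma w_b+O_q(d^{-1/2})$. Up to $o(1)$, we may therefore use the tangent step and replace $\alpha|x_{(b)}|^2$ by $\gamma w_b$.

Put
$$
u=\delta^\top\Sigma\Delta/|\delta|_\Sigma,\qquad v^2=|\Delta|_\Sigma^2-u^2,\qquad P_b=\sum_{i\in I_b}\lambda_i\delta_i\Delta_i .
$$
Regressing $x$ on $x^\top\delta$ gives, up to $o(1)$,
$$
\mathbb E[\omega x]=A\Sigma\Delta+(A_2-A)u\,\Sigma\delta/r,\qquad \mathbb E\omega^2=Dv^2+D_2u^2,\qquad \mathbb E\psi\omega=Ju .
$$
Using $R_b=r^2w_b+o(1)$, (4) and (11), we find
$$
\begin{aligned}
\alpha^{-1}\mathbb E\,\partial|\Delta|^2&=2A(\chi_\gamma-1)v^2+(\gamma D_2-2A_2)u^2+o(1),\\
\alpha^{-1}\mathbb E\,\partial m_b&=-2AR_b+\gamma Bw_b+o(1)=o(1),\\
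\alpha^{-1}\mathbb E\,\partial p_b&=-2AP_b+(A-A_2+\gamma J/r)w_bru+o(1)=-2A(P_b-\vartheta w_bru)+o(1).
\end{aligned} \tag{20}
$$

Next, $\delta_{(b)}^\top(\Delta_{(b)}-t_b\delta_{(b)})=M^{-3}t_b$ and $|\Delta_{(b)}-t_b\delta_{(b)}|\le|\Delta_{(b)}|$. Hence
$$
P_b=t_bR_b+\bar\lambda_bM^{-3}t_b+E_b,\qquad |E_b|\le\kappa|\delta_{(b)}||\Delta_{(b)}|/M .
$$
From $t_b^2m_b\le|\Delta_{(b)}|^2$, each of $\sum_b|E_b|$, $\sum_b|t_bE_b|$ and $\sum_bM^{-3}|t_b|$ is $O(1/M)$. Summing the last display gives $r\sum_bw_bt_b=u+O(1/M)+o(1)$. Multiplying it by $t_b$, summing, and applying Jensen's inequality gives
$$
\sum_bt_bP_b\ge r^2\sum_bw_bt_b^2-O(1/M)-o(1)\ge u^2-O(1/M)-o(1).
$$
Together with (19) and (20), this proves
$$
\alpha^{-1}\mathbb E\,\partial Q\le-4A(1-\vartheta)u^2+O(1/M)+o(1).
$$
Up to $O(|K|/M)+o(1)$, the quantity
$$
2A(\chi_\gamma-1)\,v^2+\big\{\gamma D_2-2A_2-4KA(1-\vartheta)\big\}\,u^2
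$$
is therefore an upper bound for $\alpha^{-1}\mathbb E\,\partial V$ when $K>0$, and a lower bound when $K<0$.

If $\gamma<\gamma_c$, take $K$ large. Since $\vartheta<1$, both coefficients are then negative.

If $\gamma>\gamma_c$, the first coefficient is positive. By (4) and (11), at $K=-1$ the second equals $(2A/B)(B-2rJ+r^2D_2)$, which is positive by (9). Take $K$ slightly larger than $-1$.

In both cases $u^2+v^2\ge1/\kappa$. Choose $M$ large, then $\eta$ small, then $d_0$ large. ∎

**Proof of Theorem 2(i).** Let $\Delta_k$ follow the tangent step, and put $V_k=V(\delta_k,\Delta_k)$. By Lemma 5,
$$
\mathbb E_k(V_{k+1}/V_k)^q\le1+q\,\mathbb E_k(U-1)+C\alpha^2\le\exp\big(-c\alpha+C\alpha1_{\delta_k\notin\mathcal G}\big).
$$
Thus $\mathbb E[V_k^qe^{c\alpha k-C\alpha N_{0,k}}]\le V_0^q$. Cauchy–Schwarz and Lemma 4 give
$$
\mathbb E|\Delta_k|^q\le C(1+H(\delta_0))^{1/2}e^{-c\alpha k/4}|\Delta_0|^q. \tag{21}
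$$
Join the two initial points by a segment. For fixed samples, the $k$-th iterate is Lipschitz along it. At each fixed point of the segment, almost surely no residual hits a point where $\psi$ is not differentiable, so the derivative is the tangent process. Integrate (21) using Fubini's theorem and Minkowski's inequality. Since $H$ is largest at an endpoint, this proves both contraction statements.

Now start a run from $\beta^*$ at time $-k$. By the bound just proved and Lemma 1, the expected distances at time $0$ between the runs for $k$ and $k+1$ are summable. Their almost sure limit defines $h$, and by continuity (2) solves the recursion. ∎

**Proof of Theorem 2(ii).**

*Step 1: separation.* Let $\Delta_k=\delta_k'-\delta_k$, which follows the two-point step. Choose a constant $v_0$ such that $V\le v_0$ implies $|\Delta|\le\eta$. By Lemma 5, $\log V_k$ is the sum of a martingale $\mathcal M_k$ with increments $O_q(\alpha)$ and a drift whose $k$-th increment is at least
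$$
c\alpha-C\alpha1\{\delta_k\notin\mathcal G\text{ or }V_k>v_0\}.
$$
Suppose $\log V_k<\log v_0-1$. Let $j<k$ be the last index with $V_j>v_0$, or $j=0$ if there is none. The assumed lower bound on $k$ gives, in both cases, $\log V_k-\log V_j\le-1+c\alpha(k-j)/4$. So for some $j<k$,
$$
N_{j,k}>\frac{c(k-j)}{4C}\qquad\text{or}\qquad|\mathcal M_k-\mathcal M_j|\ge\frac{1+c\alpha(k-j)}2 .
$$
By (14), the second event has probability at most $C\alpha^{q'/2}(1+\alpha(k-j))^{-q'/2}$ for any fixed $q'\ge4$. The sum over $j$ is $O(\alpha^{q'/2-1})$. For the first event, use (15) when $k-j\le C_1d\log d$ and (16) otherwise, with $C_1$ large. For any fixed $p$, after enlarging the constant in the lower bound on $k$, we obtain
$$
\mathbb P(|\Delta_k|<c)\le d^{-p}. \tag{22}
$$

*Step 2: the limiting distance.* Let $r_k'=|\delta_k'|_\Sigma$, $\rho_k=\delta_k^\top\Sigma\delta_k'/(r_kr_k')$ and $\Xi_k=|r_k-r_\gamma|+|r'_k-r_\gamma|$. At the times considered, $\Xi_k=O_q(d^{-1/2})$. Since
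$$
|\Delta_k|_\Sigma^2=(r_k-r_k')^2+2r_kr_k'(1-\rho_k),
$$
(22) shows that $\rho_k\le1-c$ and $r_k,r_k'\in[r_\gamma/2,2r_\gamma]$, except with probability $Cd^{-p}$. As $\psi$ is bounded and Lipschitz,
$$
\mathbb E_k[\psi(e_{k+1})\psi(e_{k+1}')]=B_\gamma\Gamma(\rho_k)+O(\Xi_k). \tag{23}
$$
Put $X_{k,i}=\delta_{k,i}\delta_{k,i}'-\rho_\gamma r_\gamma^2/\operatorname{tr}\Sigma$. Its increment is
$$
-\alpha x_i\big(\psi(e)\delta_i'+\psi(e')\delta_i\big)+\alpha^2\psi(e)\psi(e')x_i^2 .
$$
While the above bounds on $\rho_k,r_k,r_k'$ hold, (4), (13) and (23) give its conditional mean as
$$
-2\alpha A_\gamma\lambda_i\big\{X_{k,i}-r_\gamma^2(\Gamma(\rho_k)-\rho_\gamma)/\operatorname{tr}\Sigma\big\},
$$
up to an error whose pairing with any $\varphi\in[-1,1]^d$ is $O(\alpha\Xi_k+\alpha^2\sqrt d)$. Moreover $\lambda^\top X_k=r_\gamma^2(\rho_k-\rho_\gamma)+O(\Xi_k)$.

Lemma 2 therefore applies with $a_k=2\alpha A_\gamma$ and with $\vartheta_k$ the slope in (12). Use it on the last $\lceil C_2d\log d\rceil$ steps before $k$, stopping when one of the bounds fails. For large $C_2$ and $p$, this gives
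$$
\delta_k^\top\Sigma\delta_k'=\rho_\gamma r_\gamma^2+O_q(d^{-1/2}),\qquad \rho_k=\rho_\gamma+O_q(d^{-1/2}), \tag{24}
$$
and the stated formula follows.

*Step 3: no causal solution.* Suppose (2) solves the recursion. Its marginal is invariant, so it equals $\pi_\alpha$. Let $\beta_k^{\circ\prime}$ be obtained by replacing $(\xi_j)_{j\le0}$ with independent copies. A measurable $h$ can be approximated in probability by functions of finitely many coordinates. Hence $\beta_k^\circ-\beta_k^{\circ\prime}\to0$ in probability.

On the other hand, these are two runs with common samples and independent initial values drawn from $\pi_\alpha$. The initial values are almost surely distinct. By Theorem 1, with probability at least $1/2$ both lie within $R_0=2\sqrt\kappa\,r_\gamma$ of $\beta^*$. Conditioning on them, (22) and Fatou's lemma give $\liminf_k\mathbb P(|\beta_k^\circ-\beta_k^{\circ\prime}|\ge c)\ge1/4$. This is a contradiction. ∎

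### 7.5 Proofs for Section 4

Let $F_i$ change the sign of the $i$-th eigen-coordinate. The transition kernel of $\delta_k$ commutes with $F_i$, because $F_ix$ has the same law as $x$.

**Lemma 6 (Forgetting a sign).** Let $\mathbb EH(\delta_0)\le1$. For each $i$ there is a randomized stopping time $\tau$ with $\mathbb P(\tau>k)\le C\sqrt d\,e^{-c\alpha k}$ such that
$$
\mathbb E[\phi(\delta_k)\mid\delta_0]=\mathbb E[\phi(\delta_k)1_{\tau>k}\mid\delta_0]
$$
whenever $\phi\circ F_i=-\phi$ and $\phi(\delta_k)$ is integrable.

*Proof.* Given $\delta$, the pair $(x,e)$ has density $\mathsf p(x,e)=\mathsf n(x)f(e-x^\top\delta)$, where $\mathsf n$ is the $N(0,\Sigma)$ density. Put $s=\delta_i/\alpha$. Let $\iota$ replace $x_i$ by $2s/\psi(e)-x_i$ and fix all other coordinates of $(x,e)$. This involution preserves Lebesgue measure and sends $\delta^+$ to $F_i\delta^+$.

Mark the step with probability $\min\{1,(\mathsf p\circ\iota)/\mathsf p\}$, and let $\tau$ be the first marked step. The density $\min\{\mathsf p,\mathsf p\circ\iota\}$ is $\iota$-invariant. So, given the past and a mark, the new state has an $F_i$-invariant law. Later steps preserve this invariance, which proves the identity.

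To bound $\tau$, consider $W=\sqrt{|s|}+W_0$ for a constant $W_0\ge1$. Put $z=-\psi(e)x_i/s$, so that $s^+=s(1+z)$. Then
$$
\mathbb Ez=-\alpha\lambda_iA(|\delta|_\Sigma),\qquad \mathbb Ez^2\ge c/s^2,\qquad \mathbb E|z|^3\le C/|s|^3,
$$
where the middle bound uses $\inf_t\mathbb E\psi(\epsilon+t)^2>0$. For all real $z$, $\sqrt{|1+z|}\le1+z/2-z^2/8+C|z|^3$. Hence there is a constant $s_0\ge1$ such that
$$
\mathbb E\sqrt{|s^+|}\le\big(1-\alpha\lambda_iA(|\delta|_\Sigma)/2\big)\sqrt{|s|}\qquad(|s|\ge s_0).
$$
If $|s|<s_0$, consider the event $\{|x_i|\le1,\ |\epsilon|\le2,\ |e|\ge1/2\}$. Its probability is at least $c$, uniformly in $\delta$. On it, $\iota$ changes $x_i$ by $O(1)$ and $\epsilon=e-x^\top\delta$ by $O(\alpha)$, so $\mathsf p\circ\iota\ge c\,\mathsf p$. The step is thus marked with probability at least $c$, while $\mathbb E\sqrt{|s^+|}\le C$.

Choosing $W_0$ large, we get in both cases
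$$
\mathbb E[W^+1_{\text{unmarked}}]\le\big(1-c\alpha A(|\delta|_\Sigma)\big)W .
$$
Take $\mathcal G$ with $M=\eta=1$, so that $A(|\delta|_\Sigma)\ge c$ on $\mathcal G$. Iteration gives $\mathbb E[1_{\tau>k}e^{c\alpha(k-N_{0,k})}]\le C\sqrt d$. Now apply (16) with $c_2=1/2$. ∎

**Lemma 7 (Nonlinear remainder).** Let $n_0\ge Cd\log d$ and $T=n^{-1}\sum_{k=n_0}^{n_0+n-1}(A(r_k)-A_\gamma)\delta_k$. For every unit vector $u$,
$$
\|u^\top T\|_q\le C\sqrt{\log d/(nd)} .
$$

*Proof.* First take $u$ to be the $i$-th eigenvector. The function $\phi(\delta)=(A(|\delta|_\Sigma)-A_\gamma)\delta_i$ is odd under $F_i$. By Theorem 1 and (18), $\phi(\delta_k)=O_q(1/d)$ for $k\ge n_0$. Let $m=\lceil C_3d\log d\rceil$ with $C_3$ large. Lemma 6, started at time $k$, and Hölder's inequality give
$$
\|\mathbb E_k\phi(\delta_{k+jm})\|_q\le C2^{-j}/d\qquad(j\ge0,\ k\ge n_0).
$$
If $n<m$, the triangle inequality already gives the claim for $T_i$. Otherwise split the sum into $m$ residue classes. Within a class, write the terms as $Y_1,Y_2,\ldots$, with filtration $\mathcal H_l$, and decompose
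$$
Y_l=\mathbb E[Y_l\mid\mathcal H_1]+\sum_{j=0}^{l-2}\big(\mathbb E[Y_l\mid\mathcal H_{l-j}]-\mathbb E[Y_l\mid\mathcal H_{l-j-1}]\big).
$$
For each $j$, the summands are martingale differences in $l$ with norm at most $C2^{-j}/d$. By (14), each class sum has norm at most $C\sqrt{n/m}/d$. Thus $\|T_i\|_q\le C\sqrt{m/n}/d$, as claimed.

For general $u$, Lemma 6 shows that the law of $\delta_{n_0}$ is within $C\sqrt d\,e^{-c\alpha n_0}$ of each of its $d$ reflections in total variation. It is therefore within $d^{-q}$ of its symmetrization by independent random signs $\mathsf s_1,\ldots,\mathsf s_d$. Since the kernel commutes with all reflections, the laws of $T$ and $(\mathsf s_iT_i)_i$ are also within $d^{-q}$. A maximal coupling, together with the inequalities of Hölder and Khintchine, gives
$$
\|u^\top T\|_q\le\Big\|\sum_iu_i\mathsf s_iT_i\Big\|_q+d^{-1/2}\|T\|_{2q}\le C\max_i\|T_i\|_{2q}.\qquad∎
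$$

**Proof of Theorems 3 and 4.** We treat both together, taking $S=\theta_1=v_\theta=1$ for Theorem 3. We may assume $q\ge20$. Summing (17) for one run gives
$$
A_\gamma\sqrt n(\bar\beta_n-\beta^*)=\frac{\Sigma^{-1}}{\sqrt n}\sum_{k=n_0+1}^{n_0+n}\nu_k+\frac{\Sigma^{-1}(\delta_{n_0+n}-\delta_{n_0})}{\alpha\sqrt n}+\sqrt n\,T .
$$
By (18), the second term has max-norm $O_q(\sqrt{d\log d/n})$. By Lemma 7, the third has max-norm $O_q(d^{1/q}\sqrt{\log d/d})$. It remains to approximate the sum of the martingale differences
$$
\sum_s\theta_s\nu_k^{(s)}=\bar\psi_kx_k-\mathbb E_{k-1}[\bar\psi_kx_k],\qquad \bar\psi_k=\sum_s\theta_s\psi(e_k^{(s)}).
$$

Let $z_k=\Sigma^{-1/2}x_k$, and let $z_k'$ be independent standard Gaussian vectors. Let $\Pi_k$ be the orthogonal projection on the span of the vectors $\Sigma^{1/2}\delta_{k-1}^{(s)}$, $s\le S$. Define
$$
\tilde x_k=\Sigma^{1/2}\big((I-\Pi_k)z_k+\Pi_kz_k'\big).
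$$
This vector is $N(0,\Sigma)$. It is independent of the past and of $(\epsilon_k,\Pi_kz_k)$, which together determine $\bar\psi_k$.

By Theorem 1, and by (24) when $S>1$, the Gram matrix of the spanning vectors is at least $cI$, except with probability $d^{-q}$. Then (18) gives $|\Pi_k\Sigma^{1/2}u|=O_q(d^{-1/2})$ for each fixed unit $u$. The martingale differences
$$
u^\top\big\{\bar\psi_k(x_k-\tilde x_k)-\mathbb E_{k-1}[\bar\psi_k(x_k-\tilde x_k)]\big\}
$$
are therefore $O_q(d^{-1/2})$. By (14), replacing our normalized sum by $n^{-1/2}\sum_k\bar\psi_k\tilde x_k$ costs $O_q(d^{1/q-1/2})$ in max-norm.

Fill in independent Brownian bridges so that $\tilde x_k$ is the increment over $[k-1,k]$ of a Brownian motion with covariance $\Sigma$. Reveal $\bar\psi_k$ at time $k-1$. The integral of this step function, continued with integrand $1$ after the last step, is a continuous martingale whose bracket is a scalar multiple of $\Sigma$. Time change and Lévy's characterization give a Brownian motion $\mathbb B$ with covariance $\Sigma$ such that
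$$
\sum_k\bar\psi_k\tilde x_k=\mathbb B(\Theta),\qquad \Theta=\sum_k\bar\psi_k^2,
$$
and $\Theta$ is a stopping time.

By Theorem 1, and by (23), (24) and $\Gamma(\rho_\gamma)=\rho_\gamma$ when $S>1$, we have $\mathbb E_{k-1}\bar\psi_k^2=v_\theta B_\gamma+O_q(d^{-1/2})$. As $n\ge d$, (14) yields $\Theta-nv_\theta B_\gamma=O_q(nd^{-1/2})$. The Burkholder–Davis–Gundy inequality now gives
$$
u^\top\{\mathbb B(\Theta)-\mathbb B(nv_\theta B_\gamma)\}=O_q(\sqrt n\,d^{-1/4}).
$$
Taking a maximum over $d$ vectors costs a factor $d^{1/q}\le d^{1/20}$. Hence $\mathcal Z=\Sigma^{-1}\mathbb B(nv_\theta B_\gamma)/(A_\gamma\sqrt n)$ has the required law and satisfies (7). The last assertion of Theorem 3 follows from $\||\mathcal Z|_\infty\|_q\le C\sqrt{\log d}$. ∎

**Proof of Corollary 1.** Nazarov's inequality states that, for a Gaussian vector with coordinate variances bounded below, moving all faces of a rectangle by at most $t$ changes its probability by at most $Ct\sqrt{\log d}$ (Chernozhukov et al., 2017). The error in (7) is $o_{\mathbb P}(1/\sqrt{\log d})$, which proves the first claim.

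By Theorem 1 and (14), $\hat A-A_\gamma$ and $\hat B-B_\gamma$ are $O_q(d^{-1/2})$. Also $n(\Sigma^{-1})_{jj}/(\hat\Sigma^{-1})_{jj}\sim\chi^2_{n-d+1}$ for each $j$. All estimated standard errors therefore have relative error $o_{\mathbb P}(1/\log d)$, uniformly in $j$. Nazarov's inequality and the Bonferroni bound for $\mathcal Z$ give the coverage. ∎
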